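# Distributed Nonconvex Optimization with Everlasting Privacy and Exact Convergence from a Finite Key

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that permits exact convergence gives differential privacy only over a finite horizon, while information-theoretic encryption normally consumes fresh key in every iteration. We show that the two protections together need only one finite key. Our algorithm uses decaying Gaussian noise and a single secret integer. It converges exactly, at rate $\mathcal O(1/K)$ on smooth nonconvex problems and linearly under the Polyak-Łojasiewicz (P-Ł) condition. For objectives with Lipschitz Hessians, its entire infinite transcript is statistically indistinguishable from uniform noise. The eavesdropper may be computationally unbounded and may know the objectives to any prescribed finite resolution $\Gamma$, measured by a density bound on the local gradients and Hessians. Under the P-Ł condition, or a nondegeneracy margin, the optimal key length is $\log_2\Gamma$ up to an additive constant. Without either condition, a finite key still suffices. We also prove that no exactly convergent algorithm with a finite key can tolerate infinite resolution or achieve pure differential privacy.

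**Index Terms:** Distributed optimization, nonconvex optimization, differential privacy, entropic security.

## I. Introduction

Consider $N\ge2$ networked nodes that solve

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x), \tag{1}$$

where the smooth, possibly nonconvex function $f_i$ is known only to node $i$. An eavesdropper records every message. One would like an algorithm that solves (1) exactly and keeps the objectives private however long it runs.

Existing methods give up part of this goal. Differential privacy (DP) over an infinite horizon is available at the price of a residual error [2]–[4]. That price is unavoidable for broad families of message-perturbing and gradient-tracking methods [4], [5]. Exactness can be recovered by protecting only changes that leave the gradient unchanged near the optimum [6], [7], but the optimum itself is then exposed. Information-theoretic secure aggregation spends key in proportion to the data aggregated [8], so an infinite run needs an infinite key.

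Ou, Wang, Liu and Lu [1] proposed combining two tiers of protection. Their algorithm $\mathrm{DPP}^2$ masks messages with shared random scalars that do not affect the trajectory, and it also adds decaying noise. The mask is meant to take over as the noise vanishes. However, [1] gives no privacy theorem for the mask, and its DP bound grows like $r^{-K}$ over $K$ iterations, where $r<1$ is the noise decay rate. The follow-up [9] still notes that vanishing noise may compromise privacy, and suggests stopping early. This leaves a basic question: *can a finite secret and vanishing noise protect an exactly convergent algorithm forever?*

**Table I.** Information-theoretic privacy against an eavesdropper on all links.

| Approach | Exact | Horizon | Shared secret | Restriction |
|---|---|---|---|---|
| Noise [2]–[4] | no | infinite | none | residual error |
| Restricted adjacency [6], [7] | yes | infinite | none | optimum exposed |
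| $\mathrm{DPP}^2$ [1] | yes | finite | not used in its DP bound | bound grows as $r^{-K}$ |
| One-time pads, as in [8] | yes | infinite | unbounded | fresh key throughout |
| **This paper** | **yes** | **infinite** | **one integer** | finite-resolution prior knowledge |

We show that the answer depends on how precisely the eavesdropper knows the objectives beforehand. Standard DP lets her know real-valued data to infinitely many digits, and then the answer is no. For every finite precision, the answer is yes. The contributions are as follows.

1) **Everlasting privacy from a finite key.** We construct a two-tier algorithm whose infinite transcript is close in total variation to a sequence of independent uniform variables (Theorem 3). The guarantee covers changes that move the optimum, and changes at all nodes simultaneously.

2) **Exact convergence.** The algorithm attains the $\mathcal O(1/K)$ and linear rates of [1] on every instance, with no randomness assumed in the data (Theorems 1 and 2). Nodes exchange $2d$-dimensional messages with their neighbors.

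3) **Optimal key length.** On P-Ł problems, and on nonconvex problems with a nondegeneracy margin, $\log_2\Gamma+\mathcal O(1)$ key bits suffice at resolution $\Gamma$. Every algorithm needs $\log_2\Gamma-\mathcal O(1)$ bits (Theorem 4).

4) **Necessity of the relaxations.** With a finite key, exact convergence rules out standard DP, and it rules out pure DP even at finite resolution (Theorem 4). Already for two nodes, the eavesdropper cannot be allowed to know an objective of her choice exactly (Theorem 5).

Our privacy notion belongs to the family of distributional definitions in [10]–[12]. The mask uses entropic security, due to Russell and Wang [13] and Dodis and Smith [14]: a short key encrypts a message whose law is dominated by a bounded multiple of a known law. The difficulty is to obtain such a bound for an *infinite, adaptive* transcript, *uniformly over an infinite-dimensional class* of objectives. We do so by comparing each run with a run on its second-order Taylor model at the limit point. A Kac–Rice argument [15] then controls the law of that model.

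Section II states the problem and Section III develops the algorithm. Sections IV and V treat convergence and privacy. Section VI gives the converses and Section VII concludes. Proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm. We identify pairs $(a,H)$, where $a\in\mathbb R^d$ and $H$ is a symmetric $d\times d$ matrix, with $\mathbb R^p$, $p=d(d+3)/2$. The standard normal distribution function $\Phi$ acts coordinatewise. Distances between probability laws are total variation distances. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $N$, $d$, the constant $M$ below and, when the P-Ł condition is assumed, $\nu$.

## II. Problem Formulation

### A. Distributed Optimization Problem

The network is a connected undirected graph. A *problem* is a tuple $F=(f_1,\dots,f_N)$. Fix $M\ge2$ and put $L=NM$.

**Assumption 1.** Each $\nabla f_i$ is $M$-Lipschitz, and $f^*=\inf f>-\infty$.

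This is all that the stationarity guarantee needs. The privacy analysis also uses the following.

**Assumption 2.** Each $\nabla^2f_i$ exists and is $M$-Lipschitz, $\|\nabla f_i(0)\|\le M$, and $f(0)-f^*\le M$. Moreover, $\|\nabla f(x)\|\ge1/M$ whenever $\|x\|\ge M$.

Let $\mathcal F$ be the class of problems satisfying both assumptions.

### B. Differential Privacy

The nodes share a *key* that takes at most $2^B$ values and is independent of the problem. They also have independent private randomness. In each round, a node sends messages that are measurable functions of its objective, its randomness, the key and earlier messages. As in [1], arithmetic is exact. The eavesdropper knows the algorithm but not the key. Her observation $O$ consists of all messages of the infinite run.

**Definition 1** ($\delta$-adjacency [1]). Two problems are $\delta$-adjacent if they differ at one node only, and the two gradients at that node are everywhere within distance $\delta$.

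We describe the eavesdropper's prior knowledge by a probability law on problems.

**Definition 2** ($\Gamma$-source). Let $\Gamma\ge1$. A $\Gamma$-source is a random problem $F\in\mathcal F$ such that, for each fixed $x$ with $\|x\|\le M$, the vector

$$\big(\nabla f_i(x),\nabla^2f_i(x)\big)_{i=1}^N\in\mathbb R^{Np}$$

has a Lebesgue density bounded by $\Gamma$.

No parametric form or independence between nodes is required. The algorithm does not know the law of $F$.

**Definition 3** (DP at resolution $\Gamma$). An algorithm is $(\epsilon,\beta)$-DP at resolution $\Gamma$ if

$$\mathbb P(O_F\in E)\le e^\epsilon\,\mathbb P(O_{F'}\in E)+\beta$$

for every event $E$ and all $\Gamma$-sources $F,F'$ that can be coupled to be $\delta$-adjacent almost surely. The probabilities include the randomness of the sources.

Standard DP requires the same inequality for deterministic $F$ and $F'$. Integrating over the coupling shows that it implies DP at every resolution.

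*Example 1.* Take any fixed problem and add to each $f_i$ a quadratic whose $p$ coefficients are independent and uniform on $[-\eta,\eta]$. If the resulting problems lie in $\mathcal F$, this is a $\Gamma$-source with $\Gamma=\max\{1,(2\eta)^{-Np}\}$. Here $\eta$ may be arbitrarily small, and the eavesdropper may know everything else.

*Example 2.* In the regularized logistic regression of [1], a record with signed feature vector $z$ contributes a multiple of $\ell(z^{\mathsf T}x)$, where $\ell(t)=\ln(1+e^{-t})$. Suppose the eavesdropper knows all features up to independent uniform errors of size $\eta$, and the resulting problems lie in $\mathcal F$. Suppose also that the map from each node's features to $(\nabla f_i(x),\nabla^2f_i(x))$ has a surjective derivative for all $\|x\|\le M$. The inverse function theorem and compactness then give $\Gamma=\mathcal O(\eta^{-Np})$ as $\eta\to0$.

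This surjectivity holds for sufficiently varied data. Indeed, if $(a,H)$ annihilates the derivative for every possible record, then $\ell'(z^{\mathsf T}x)\,a^{\mathsf T}z+\ell''(z^{\mathsf T}x)\,z^{\mathsf T}Hz$ is constant in $z$. Expanding at $z=0$ gives $a=0$ and then $H=0$. So finitely many records give surjectivity near each $x$, and by compactness finitely many give it on the whole ball.

## III. Algorithm Development

Fix a spanning tree of height $h$ rooted at node 1. Node $i$ has depth $h_i$, children $\mathcal C_i$, and subtree $\mathcal D_i$, which includes $i$.

### A. First-tier Privacy Protection

The key is one uniform integer $s\in\{0,\dots,2^B-1\}$. To transmit a point $u\in(0,1)^d$, a node draws a fresh uniform $v\in[0,1)^d$ and sends

$$(v,c),\qquad c=u+sv \bmod 1. \tag{2}$$

A receiver recovers $u=c-sv\bmod1$. As in [1], the secret has no effect on the trajectory. The same $s$ is used on every link in every iteration.

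### B. Second-tier Privacy Protection

Choose $\sigma\in(0,1)$ and set

$$r=\sqrt{1-\sigma^2},\qquad \sigma_{i,k}=\sigma\,r^{k(1+h_i/(2h))}. \tag{3}$$

Starting from $x^0=0$, the nodes compute, from the leaves to the root,

$$y_i^k=\nabla f_i(x^k)+\sum_{j\in\mathcal C_i}y_j^k+\sigma_{i,k}\xi_i^k,\qquad x^{k+1}=x^k-\frac1L\,y_1^k. \tag{4}$$

The $\xi_i^k$ are independent standard Gaussian vectors, and $\xi^k\in\mathbb R^{Nd}$ stacks them.

The schedule (3) serves two purposes. Noise decays faster at deeper nodes, so each node's own noise eventually hides the noise inherited from its children. Every noise level also stays above $\sigma r^{3k/2}$, so it hides Taylor remainders of order $r^{2k}$.

### C. Interplay Between Two Tiers of Protection

Reusing $s$ would be unsafe if the points $u$ had any persistent statistical pattern. We therefore transmit only the standardized prediction error of $y_i^k$.

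For $\theta=(a,H)$, define the $d\times p$ matrix $Z_k$ by $Z_k\theta=a+Hx^k$. Starting from $\hat\theta_i^0=0$ and $P_i^0=I_p$, run recursive least squares:

$$\begin{aligned}
m_i^k&=Z_k\hat\theta_i^k,\qquad S_i^k=Z_kP_i^kZ_k^{\mathsf T}+\sigma_{i,k}^2I_d,\\
\hat\theta_i^{k+1}&=\hat\theta_i^k+P_i^kZ_k^{\mathsf T}(S_i^k)^{-1}(y_i^k-m_i^k),\\
P_i^{k+1}&=P_i^k-P_i^kZ_k^{\mathsf T}(S_i^k)^{-1}Z_kP_i^k.
\end{aligned} \tag{5}$$

The point passed to the first tier is

$$u_i^k=\Phi\big((S_i^k)^{-1/2}(y_i^k-m_i^k)\big). \tag{6}$$

Anyone who knows $x^0,\dots,x^k$ and $y_i^0,\dots,y_i^{k-1}$ can invert (6). Poor predictions therefore never affect convergence.

### D. Distributed Implementation

> **Algorithm 1**
>
> **Input:** $\sigma$, $L$, the spanning tree and the key $s$.
>
> **Initialization:** Every node sets $x^0=0$. It initializes (5) for itself, its children and the root.
>
> **For** $k=0,1,2,\dots$
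> 1. From the leaves upward, node $i$ decodes $y_j^k$ for $j\in\mathcal C_i$. It forms $y_i^k$ by (4), $u_i^k$ by (6), and $(v_i^k,c_i^k)$ by (2). If $i\ne1$, it sends this pair to its parent.
> 2. The pair $(v_1^k,c_1^k)$ is relayed unchanged down the tree.
> 3. Every node decodes $y_1^k$, computes $x^{k+1}$, and updates its copies of (5).

An iteration takes $2h$ communication rounds, and all nodes hold the same iterate. Apart from duplicates, $O=(v_i^k,c_i^k)_{i,k}$. Let $\mathsf U$ be the law under which all these coordinates are independent and uniform on $[0,1)$.

## IV. Convergence Analysis

In this section the problem is fixed, and all randomness comes from the algorithm.

### A. Stationarity Guarantee

**Theorem 1.** *Under Assumption 1, for every $\sigma\in(0,1)$ and $K\ge1$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^k)\|^2\le\frac{2L(f(0)-f^*)+Nd}{K}.$$

*Moreover, $\nabla f(x^k)\to0$ almost surely.*

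*Proof.* See Appendix A.

The bound does not depend on $\sigma$ or $B$, and hence not on the privacy level.

### B. Global Optimum Guarantee

**Assumption 3** (P-Ł). For some $\nu\in(0,L]$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$.

**Theorem 2.** *Under Assumptions 1 and 3, if $\sigma^2\le\nu/(2L)$, then*

$$\mathbb E[f(x^k)-f^*]\le\Big(f(0)-f^*+\frac{Nd}{2L}\Big)(1-\sigma^2)^k.$$

*Proof.* See Appendix A.

### C. Localization of the Trajectory

The privacy analysis needs the iterates to approach one point almost as fast as the noise decays. For $0<\lambda\le1/(2M)$, call $F$ *$\lambda$-regular* if every eigenvalue of $\nabla^2f(x)$ has modulus at least $\lambda$ whenever $\|\nabla f(x)\|\le\lambda$. This is a strong Morse condition in the sense of [16]. It allows saddle points and many local minima.

**Lemma 1.** *There are constants $C_1,C_2$, depending only on $N,d,M$, with the following property. Let $F\in\mathcal F$, $\beta\in(0,1/2)$ and $A^2=C_1\ln(1/(\sigma\beta))$. Suppose that either*

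*(i) Assumption 3 holds and $\sigma^2=\nu/(2L)$, or*

*(ii) $F$ is $\lambda$-regular and $\sigma=1/n$, where*

$$n=\big\lceil C_2\lambda^{-4}\ln(1/(\lambda\beta))\big\rceil. \tag{7}$$

*Then, with probability at least $1-\beta/2$, there is a stationary point $x^*$ such that*

$$\|\xi^k\|\le A\,r^{-k/(8h)},\qquad\|x^k-x^*\|\le R\,r^{7k/8}\qquad\text{for all }k\ge0. \tag{8}$$

*Here $R=CA$ in case (i) and $R=CnA$ in case (ii).*

*Proof.* See Appendix B.

## V. Differential Privacy

The coefficients of the second-order Taylor models at $x$ are

$$J(F,x)=\big(\nabla f_i(x)-\nabla^2f_i(x)x,\ \nabla^2f_i(x)\big)_{i=1}^N.$$

Let $\hat J(F,x)$ be the vector whose $i$-th block is $\sum_{j\in\mathcal D_i}J_j(F,x)$. Let $X(F)$ be the set of stationary points of $f$ with invertible Hessian.

Definition 2 concerns fixed points $x$, whereas the limit of the algorithm depends on $F$. The first lemma bridges this gap.

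**Lemma 2.** *Let $F$ be a $\Gamma$-source.*

*(i) For every measurable $g\ge0$ on $\mathbb R^{Np}$,*

$$\mathbb E\sum_{x^*\in X(F)}g\big(\hat J(F,x^*)\big)\le\Gamma\int g(\theta)\,d\theta.$$

*(ii) The probability that $F$ is not $\lambda$-regular is at most $C\Gamma\lambda$.*

*Proof.* See Appendix C.

Fix a horizon $K$ and write $y=(y_i^k)_{i\le N,\,k<K}$. By (4), each $Z_k$ is a function of earlier entries of $y$. Let $\pi_F(y)$ be the density of $y$ on a fixed problem $F$. With $\varphi(\cdot\,;m,S)$ denoting a Gaussian density, define

$$\psi_\theta(y)=\prod_{i,k}\varphi\big(y_i^k;Z_k\theta_i,\sigma_{i,k}^2I\big),\qquad
\psi(y)=\int\psi_\theta(y)\,\varphi(\theta;0,I_{Np})\,d\theta. \tag{9}$$

Under $\psi_\theta$, every subtree reports an affine gradient with independent noise.

**Lemma 3.** *If $F\in\mathcal F$ and a run satisfies (8), then for every $K$,*

$$\pi_F(y)\le e^V\psi_{\hat J(F,x^*)}(y),\qquad V=C\Big(\frac{R^4}{\sigma^4}+\frac{A^2}{\sigma^2}\Big).$$

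*Proof.* See Appendix D.

The essential point is that $V$ does not depend on $K$. The next lemma is the entropic-security argument of [13], [14], adapted to (2).

**Lemma 4.** *Suppose that $y$ has density $\pi'+\pi''$, where $0\le\pi'\le\Lambda\psi$, $\pi''\ge0$ and $\int\pi''\le\beta'$. Then the observation of the first $K$ iterations is within $\beta'+\frac12\sqrt{\Lambda2^{-B}}$ of uniform.*

*Proof.* See Appendix E.

These lemmas give the main result.

**Theorem 3** (Everlasting privacy). *Let $\Gamma\ge1$ and $\beta\in(0,1/2)$. In each case below, for every $\Gamma$-source with values in the stated class, the law of the entire observation $O$ is within $\beta$ of $\mathsf U$.*

*(a) P-Ł problems in $\mathcal F$: take $\sigma^2=\nu/(2L)$ and*

$$B\ge\log_2\Gamma+C\ln^2(1/\beta).$$

*(b) $\lambda$-regular problems in $\mathcal F$: take $\sigma=1/n$ with $n$ as in (7), and*

$$B\ge\log_2\Gamma+Cn^{10}.$$

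*(c) All problems in $\mathcal F$: take $\sigma$ as in (b) with $\lambda=\beta/(C\Gamma)$, and*

$$B\ge C(\Gamma/\beta)^{41}.$$

*In particular, on each class Algorithm 1 is $(0,2\beta)$-DP at resolution $\Gamma$, over the infinite horizon and for every $\delta$.*

*Proof.* See Appendix F.

We have not optimized the constants or the exponents in (b) and (c). The next corollary restates the guarantee in terms of what the eavesdropper can learn.

**Corollary 1.** *Let $F$ be a $\Gamma_0$-source in one of these classes, and run Algorithm 1 with the parameters for $\Gamma=2^D\Gamma_0/\beta$. For every statistic $T(F)$ with at most $2^D$ values, the law of $(T(F),O)$ is within $2\beta$ of $\operatorname{Law}(T(F))\otimes\mathsf U$.*

*Proof.* See Appendix F.

The statistic may contain both the eavesdropper's side information and the secret she wants to learn. Examples are digits of a minimizer, digits of a local gradient, or the label of a record. In cases (a) and (b), a key of $D+\mathcal O(1)$ bits thus hides any prespecified $D$ bits forever, and the algorithm need not know which bits they are.

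## VI. Fundamental Limits

This section applies to every algorithm of the form described in Section II-B, on any graph. Call such an algorithm *exact* if, whenever Assumption 1 holds and all $f_i$ are strongly convex, each node's estimate converges in probability to the minimizer. Algorithm 1 is exact by Theorem 1.

**Theorem 4.** *There is a constant $C_\delta$, depending only on $N,d,\delta$, with the following property. If an exact algorithm with a $B$-bit key is $(\epsilon,\beta)$-DP at resolution $\Gamma$, where $\beta<1$, then*

$$B\ge\log_2\Gamma+\log_2(1-\beta)-\epsilon\log_2e-C_\delta. \tag{10}$$

*If $\Gamma\ge C_\delta$, then also $\beta>0$. Both conclusions hold even if privacy is required only for sources of quadratic problems with $\nabla^2f\succeq I$.*

*Proof.* See Appendix G.

These quadratics are $\lambda$-regular for every admissible $\lambda$, and they satisfy the P-Ł condition for every $\nu\le1$. For such parameters and fixed $\beta$, the key lengths in Theorem 3(a) and (b) are therefore optimal up to an additive constant. Letting $\Gamma\to\infty$ in (10) shows that no finite key makes an exact algorithm DP in the standard sense.

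Definition 2 requires some uncertainty about every node. One might hope to need it only for the node being protected. This fails already for two nodes.

**Theorem 5.** *Let $N=2$, $d=1$, $\beta<1/3$ and $\Gamma\ge1000/\min\{\delta,1\}$. For every exact algorithm with a finite key, there are a node $i$, a fixed objective of the other node, and two $\delta$-adjacent random objectives of node $i$ whose observations are more than $\beta$ apart. All problems involved lie in $\mathcal F$, and under both random objectives $(f_i'(x),f_i''(x))$ has density at most $\Gamma$ for every $x$.*

*Proof.* See Appendix G.

## VII. Conclusions

One secret integer, combined with decaying noise, can protect an exactly convergent distributed algorithm for all time. Up to a bounded likelihood ratio, the noise reduces the transcript to a finite-dimensional model. The key then only has to outweigh the eavesdropper's prior knowledge of that model. Under the P-Ł condition or a nondegeneracy margin, the resulting key length is optimal up to an additive constant.

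For general nonconvex problems, our upper bound is polynomial in $\Gamma$ and our lower bound is logarithmic. We have not closed this gap. We also do not treat finite-precision arithmetic or adversaries who hold the key.

## Appendix

### A. Proof of Theorems 1 and 2

By (4), $y_1^k=\nabla f(x^k)+e^k$, where $e^k=\sum_j\sigma_{j,k}\xi_j^k$ and $\mathbb E\|e^k\|^2\le Nd\sigma^2r^{2k}$. Put $\Delta_k=2L(f(x^k)-f^*)$. Since $f$ is $L$-smooth,

$$\Delta_{k+1}\le\Delta_k-2\langle\nabla f(x^k),y_1^k\rangle+\|y_1^k\|^2=\Delta_k-\|\nabla f(x^k)\|^2+\|e^k\|^2. \tag{11}$$

Because $\sum_k\sigma^2r^{2k}=1$, summing gives $\sum_k\mathbb E\|\nabla f(x^k)\|^2\le\Delta_0+Nd$. This proves Theorem 1.

Under the hypotheses of Theorem 2, $\|\nabla f(x^k)\|^2\ge2\sigma^2\Delta_k$. Hence

$$\Delta_{k+1}\le(1-2\sigma^2)\Delta_k+\|e^k\|^2. \tag{12}$$

Induction gives $\mathbb E\Delta_k\le(\Delta_0+Nd)r^{2k}$. ∎

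### B. Proof of Lemma 1

**The noise event.** Let $\Xi$ be the event that the first inequality of (8) holds for all $k$. We have $\mathbb P(\|\xi^k\|>t)\le2^{Nd/2}e^{-t^2/4}$ and $r^{-k/(4h)}\ge1+k\sigma^2/(8h)$. For $C_1$ large we have $A\ge1$, and

$$\mathbb P(\Xi^c)\le2^{Nd/2}e^{-A^2/4}\sum_ke^{-k\sigma^2/(32h)}\le C\sigma^{-2}e^{-A^2/4}\le\beta/4.$$

Put $\vartheta=r^{7/8}$. Since $1-r\ge\sigma^2/2$, on $\Xi$ we have

$$\|e^k\|\le\sqrt N\sigma A\vartheta^k,\qquad\sum_k\|e^k\|^2\le2NA^2,\qquad\sum_k\|\nabla f(x^k)\|^2\le2LM+2NA^2. \tag{13}$$

The last bound follows from (11).

**Case (i).** On $\Xi$, (12) and $\vartheta^2\ge1-\sigma^2$ give $\Delta_k\le(2LM+NA^2)\vartheta^{2k}$ by induction. Smoothness gives $\|\nabla f(x^k)\|^2\le\Delta_k$, so $\|x^{k+1}-x^k\|\le CA\vartheta^k$. The iterates therefore converge to a stationary point. Summing the remaining steps gives (8).

**Case (ii).** Put $\varrho=\lambda/(8L)$ and $\gamma=\lambda\varrho/4$. Here $A^2=C_1\ln(n/\beta)$. For $C_2$ large, (7) ensures

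$$2LM+2NA^2<n\gamma^2,\qquad\sqrt NA/n\le\gamma,\qquad n^{-2}\le3\lambda/(8L). \tag{14}$$

Also $r^{n^2}\ge1/2$.

*Step 1: Local geometry.* Let $x^*$ be stationary and $H=\nabla^2f(x^*)$. On the ball of radius $\varrho$ about $x^*$,

$$\|\nabla^2f(x)-H\|\le\lambda/8,\qquad\|\nabla f(x)\|\ge\tfrac78\lambda\|x-x^*\|. \tag{15}$$

Thus stationary points are more than $\varrho$ apart. They lie in the ball of radius $M$, so there are at most $(C/\lambda)^d$ of them.

Now suppose $\|\nabla f(x)\|\le\gamma$. The map $z\mapsto z-\nabla^2f(x)^{-1}\nabla f(z)$ moves $x$ by at most $\varrho/4$. It is $1/16$-Lipschitz on the ball of radius $\varrho/2$ about $x$. By the contraction principle, that ball contains a stationary point.

*Step 2: A window near one stationary point.* Split $\{1,\dots,n^2\}$ into $n$ consecutive windows of length $n$. On $\Xi$, (13) and (14) show that fewer than $n$ indices have $\|\nabla f(x^k)\|>\gamma$. Some window therefore contains no such index.

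By Step 1, the first iterate of this window is within $\varrho/2$ of a stationary point $x^*$. Each step in the window has length at most $2\gamma/L\le\varrho/2$. The next iterate is thus within $\varrho$ of $x^*$, and by (15) it is in fact within $\varrho/2$. So the whole window stays within $\varrho/2$ of $x^*$.

*Step 3: Excluding saddle points.* We use the coupling idea of [17]. Fix a window $\{j+1,\dots,j+n\}$ and a stationary point $x^*$ whose Hessian $H$ has a negative eigenvalue, with unit eigenvector $b$. Condition on all noise except $t=\langle\xi_1^j,b\rangle$.

Suppose two values $t,t'$ both keep the window within $\varrho$ of $x^*$. The difference $z^k$ of the two trajectories starts parallel to $b$, with $\|z^{j+1}\|\ge|t-t'|/(2nL)$. Within the window it satisfies

$$z^{k+1}=(I-H/L)z^k+E_kz^k,\qquad\|E_k\|\le\lambda/(8L).$$

Split $z=z_-+z_+$ along the negative and positive eigenspaces of $H$. If $\|z_+^k\|\le\|z_-^k\|$, then

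$$\|z_-^{k+1}\|\ge\Big(1+\frac{3\lambda}{4L}\Big)\|z_-^k\|,\qquad\|z_+^{k+1}\|\le\Big(1-\frac{3\lambda}{4L}\Big)\|z_-^k\|.$$

The condition $\|z_+^k\|\le\|z_-^k\|$ therefore persists. Since $\|z^{j+n}\|\le2\varrho$, we obtain

$$|t-t'|\le n\big(1+\lambda/(2L)\big)^{1-n}.$$

The standard normal density is below 1, so the same quantity bounds the probability that this window stays within $\varrho$ of $x^*$. A union bound over windows and stationary points gives $(C/\lambda)^dn^2(1+\lambda/(2L))^{1-n}$. This is at most $\beta/4$ for $C_2$ large.

*Step 4: Convergence.* With probability at least $1-\beta/2$, $\Xi$ holds and the point $x^*$ of Step 2 has $H\succeq\lambda I$. Within distance $\varrho$ of $x^*$,

$$\|x^{k+1}-x^*\|\le\Big(1-\frac{7\lambda}{8L}\Big)\|x^k-x^*\|+\frac{\gamma\vartheta^k}{L}.$$

Let $k_0\le n^2$ be the first index of the window. By (14), $\vartheta\ge1-n^{-2}\ge1-3\lambda/(8L)$. Induction now gives

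$$\|x^k-x^*\|\le\tfrac12\varrho\,\vartheta^{k-k_0}\le\varrho\,\vartheta^k\qquad(k\ge k_0).$$

For $k\le n^2$, (13) and Cauchy–Schwarz give $\|x^k-x^*\|\le M+\|x^k\|\le CnA$, while $\vartheta^k\ge1/2$. This proves (8) with $R=CnA$. ∎

### C. Proof of Lemma 2

For fixed $x$, $J(F,x)$ is a shear of the vector in Definition 2. It therefore has density at most $\Gamma$ when $\|x\|\le M$. The map $J\mapsto\hat J$ is triangular with unit diagonal and preserves Lebesgue measure. So it suffices to prove (i) for $J$.

**(i)** For $\theta=(a_i,H_i)_i$ with $\sum_iH_i$ invertible, put $z(\theta)=-(\sum_iH_i)^{-1}\sum_ia_i$. Let $E\subset\mathbb R^{Np}$ be open, and let $b_\tau$ be the volume of a ball of radius $\tau$ in $\mathbb R^d$. Define

$$W_\tau=\{x:\ \|x\|<M,\ J(F,x)\in E,\ \|z(J(F,x))-x\|\le\tau\},$$

where points at which $z$ is undefined are excluded.

Every $x^*\in X(F)$ has $\|x^*\|<M$. As $x\to x^*$,

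$$\|z(J(F,x))-x\|=\|\nabla^2f(x)^{-1}\nabla f(x)\|=(1+o(1))\|x-x^*\|.$$

If $J(F,x^*)\in E$, it follows that $W_\tau$ contains a ball of radius $(1-o(1))\tau$ about $x^*$ as $\tau\to0$. For finitely many distinct points $x^*$, these balls are eventually disjoint. Hence

$$\#\{x^*\in X(F):J(F,x^*)\in E\}\le\liminf_{\tau\to0}\frac{\operatorname{vol}W_\tau}{b_\tau}.$$

By the density bound and Tonelli's theorem,

$$\mathbb E\operatorname{vol}W_\tau\le\Gamma\int_E\int_{\mathbb R^d}\mathbf 1\{\|z(\theta)-x\|\le\tau\}\,dx\,d\theta=\Gamma\,b_\tau\operatorname{vol}E.$$

Fatou's lemma proves (i) for indicators of open sets. Outer regularity of Lebesgue measure extends it to Borel sets, and monotone convergence extends it to all $g\ge0$.

**(ii)** Take a $\lambda$-net of the ball $\|x\|\le M$ with at most $(3M/\lambda)^d$ points. A point violating $\lambda$-regularity lies in this ball, by Assumption 2. At the nearest net point, both $\|\nabla f\|$ and the smallest eigenvalue modulus of $\nabla^2f$ are at most $(1+L)\lambda$.

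At any net point, the vector of Definition 2 has norm at most $C$. Change variables so that its first block is $(\nabla f,\nabla^2f)$. The gradient condition confines $\nabla f$ to a set of volume $C\lambda^d$. The Hessian condition confines $\nabla^2f$ to a set of volume $C\lambda$, because on each line $H+tI$ it holds for a set of $t$ of length at most $2d(1+L)\lambda$.

Each net point thus contributes probability at most $C\Gamma\lambda^{d+1}$. Summing over the net proves (ii). ∎

### D. Proof of Lemma 3

Let $\theta=\hat J(F,x^*)$. Then $Z_k\theta_i$ is the first-order Taylor approximation at $x^*$ of $\sum_{j\in\mathcal D_i}\nabla f_j(x^k)$. Unrolling (4) gives $y_i^k-Z_k\theta_i=\sigma_{i,k}(\xi_i^k+w_i^k)$, where

$$\sigma_{i,k}w_i^k=\Big(\sum_{j\in\mathcal D_i}\nabla f_j(x^k)-Z_k\theta_i\Big)+\sum_{j\in\mathcal D_i\setminus\{i\}}\sigma_{j,k}\xi_j^k.$$

The first term has norm at most $\frac L2\|x^k-x^*\|^2$. By (3), $\sigma_{i,k}\ge\sigma r^{3k/2}$, and $\sigma_{j,k}/\sigma_{i,k}\le r^{k/(2h)}$ for each proper descendant $j$ of $i$. Hence (8) gives, for the stacked vector $w^k$,

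$$\|w^k\|\le C\Big(\frac{R^2}{\sigma}r^{k/4}+A\,r^{3k/(8h)}\Big).$$

Order the entries of $y$ by iteration and, within an iteration, from the leaves to the root. Given the earlier entries, $y_i^k$ is Gaussian with covariance $\sigma_{i,k}^2I$ and standardized residual $\xi_i^k$. Therefore

$$\ln\frac{\pi_F(y)}{\psi_\theta(y)}=\frac12\sum_{k<K}\big(\|\xi^k+w^k\|^2-\|\xi^k\|^2\big).$$

This is a pointwise identity in $y$ and $x^*$, so it does not matter that $x^*$ depends on the future of the run. By (8), its right side is at most

$$C\sum_{k\ge0}\Big(\frac{R^2A}{\sigma}r^{k/8}+A^2r^{k/(4h)}+\frac{R^4}{\sigma^2}r^{k/2}\Big).$$

To conclude, use $R^2A/\sigma\le R^4/\sigma^2+A^2$ and $1-r^c\ge c\sigma^2/2$ for $0<c\le1$. ∎

### E. Proof of Lemma 4

For any fixed matrices $Z_k$, the prediction-error formula of Gaussian linear regression gives

$$\psi(y)=\prod_{i,k}\varphi(y_i^k;m_i^k,S_i^k),$$

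with $m_i^k,S_i^k$ as in (5). The identity is pointwise, so it also holds when $Z_k$ is computed from $y$.

Both $m_i^k$ and $S_i^k$ depend only on earlier iterations. Thus $y\mapsto u$ is a block triangular bijection onto $(0,1)^{NdK}$ with Jacobian determinant $\psi(y)$. This is the Rosenblatt transformation [18]. It carries $\pi'$ to a density $g\le\Lambda$ of mass $\mu\in[1-\beta',1]$. We regard $g$ as a function on the torus.

The vector $u$ is independent of $(s,v)$. So $\pi'$ contributes to the law of $(v,c)$ the density

$$G(v,c)=2^{-B}\sum_sg(c-sv).$$

Let $(v,c)$ be uniform. For $s\ne s'$, the vectors $c-sv$ and $c-s'v$ are independent and uniform, because multiplication by a nonzero integer preserves the uniform law on the torus. The terms of $G$ are therefore pairwise independent with mean $\mu$, and

$$\int(G-\mu)^2\le2^{-B}\int g^2\le2^{-B}\Lambda.$$

The rest of the law has mass $1-\mu$. Its total distance from uniform is consequently at most

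$$(1-\mu)+\tfrac12\int|G-\mu|\le\beta'+\tfrac12\sqrt{\Lambda2^{-B}}.\qquad∎$$

### F. Proof of Theorem 3 and Corollary 1

Fix a $\Gamma$-source $F$ and a horizon $K$. We first claim that, with probability at least $1-3\beta/4$ over $F$ and the noise, (8) holds for some $x^*\in X(F)$.

- In case (a), letting $\lambda\to0$ in Lemma 2(ii) shows that almost surely every stationary point lies in $X(F)$. The claim follows from Lemma 1(i).
- In case (b), the claim follows from Lemma 1(ii).
- In case (c), choose the constant in $\lambda=\beta/(C\Gamma)$ so that $\lambda\le1/(2M)$ and the bound of Lemma 2(ii) is at most $\beta/4$. Then apply Lemma 1(ii).

With $V$ from Lemma 3, define

$$\mathcal G_F=\Big\{y:\ \pi_F(y)\le e^V\sum_{x^*\in X(F)}\psi_{\hat J(F,x^*)}(y)\Big\},\qquad\pi'(y)=\mathbb E\big[\pi_F(y)\mathbf 1_{\mathcal G_F}(y)\big].$$

The expectation is over $F$. The claim and Lemma 3 give $\int\pi'\ge1-3\beta/4$.

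At every stationary point, $\|\hat J(F,x^*)\|\le C$. On this bounded set, $\varphi(\theta;0,I)$ is bounded below. Lemma 2(i) therefore gives, for every $y$,

$$\pi'(y)\le e^V\,\Gamma\int_{\|\theta\|\le C}\psi_\theta(y)\,d\theta\le Ce^V\Gamma\,\psi(y).$$

By Lemma 4, the first $K$ iterations are within $\beta$ of uniform as soon as

$$B\ge\log_2\Gamma+V\log_2e+2\log_2(1/\beta)+C. \tag{16}$$

This condition does not involve $K$. Events that depend on finitely many iterations form an algebra generating all events of $O$. Hence the same distance bound holds for the infinite observation.

It remains to evaluate $V$. In case (a), $V\le CA^4\le C\ln^2(1/\beta)$. In case (b), $V\le Cn^8A^4\le Cn^{10}$, by (14). In case (c), we also have $n\le C(\Gamma/\beta)^4\ln(\Gamma/\beta)$. Substituting into (16) proves Theorem 3.

For Corollary 1, condition on a value of $T(F)$ that has probability at least $\beta2^{-D}$. This multiplies density bounds by at most $2^D/\beta$, so the conditioned problem is a $\Gamma$-source and Theorem 3 applies. The other values have total probability at most $\beta$. ∎

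### G. Proof of Theorems 4 and 5

**A finite list contains the solution.** Draw the objectives independently from laws on strongly convex functions satisfying Assumption 1. Let $W_i$ consist of node $i$'s objective and private randomness.

Given the key, the $W_i$ are independent. Conditioning on one more message changes only the sender's factor of their joint law. By induction and martingale convergence, the $W_i$ are independent given the key and $O$. This is the standard product property of public discussion; see, e.g., [19].

By exactness, $x^*$ is almost surely a function of $W_1$, the key and $O$. It is likewise a function of $W_2$, the key and $O$. Given the key and $O$, it is thus independent of itself, and hence constant. When $N=2$, the same argument then applies to $\nabla f_1(x^*)=-\nabla f_2(x^*)$.

Trying all keys gives a list of at most $2^B$ candidates, determined by $O$, that almost surely contains the true value. The same list works for any law of the problem that is absolutely continuous with respect to the chosen product law.

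**Theorem 4.** Let $f_i(x)=a_i^{\mathsf T}x+\frac12x^{\mathsf T}H_ix$. Use the list for the product law in which $a_i$ is uniform on $\|a_i\|\le2$ and $H_i$ is uniform on $\|H_i-I\|\le1/4$.

Put $\omega=\min\{\delta,1\}/(2N\sqrt d)$. For $S\subset[0,\omega)$ of positive length, define a source $F_S$ as follows. Independently draw each $H_i$ as above, $a_2,\dots,a_N$ uniformly from the ball of radius $1/N$, and $z$ uniformly from $S\times[0,\omega)^{d-1}$. Then set

$$a_1=-\Big(\sum_iH_i\Big)z-\sum_{i\ge2}a_i.$$

The minimizer is $z$, the problem lies in $\mathcal F$, and $\nabla^2f\succeq I$. The coefficients have a density at most $C_0/|S|$, where $C_0$ depends only on $N,d,\delta$. Their law is absolutely continuous with respect to the product law above. Any two such sources are $\delta$-adjacent: couple all variables except $z$, so that only $a_1$ differs, and by at most $\frac54N\omega\sqrt d\le\delta$.

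We now count keys as in Shannon's argument [20]. We may assume $m=\lfloor\omega\Gamma/C_0\rfloor\ge1$, since otherwise (10) is trivial. Split $[0,\omega)$ into equal intervals $S_1,\dots,S_m$. Each $F_{S_j}$ is a $\Gamma$-source.

Let $E_j$ be the event that some candidate has first coordinate in $S_j$. It has probability one under $F_{S_j}$. By privacy, it has probability at least $(1-\beta)e^{-\epsilon}$ under $F_{S_1}$. At most $2^B$ of these events occur at once, so

$$m(1-\beta)e^{-\epsilon}\le2^B.$$

This proves (10).

Next, let $\Gamma\ge2C_0/\omega$ and split $[0,\omega)$ into $2^{B+1}$ equal intervals. The first coordinates of the candidates always miss at least half of them. Hence some fixed union $S$ of half the intervals is missed with positive probability under $F_{[0,\omega)}$. Under the adjacent $\Gamma$-source $F_S$, it is missed with probability zero. So $\beta>0$. ∎

**Theorem 5.** Suppose the conclusion is false. Put $\omega=\min\{\delta,1\}/100$ and

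$$f_1'(x)=a_1+H_1x+t\cos x,\qquad f_2'(x)=a_2+H_2x.$$

Draw the parameters independently and uniformly: $a_1,t\in[0,\omega]$, $H_1,H_2\in[1,1.1]$, and $a_2\in I_0\cup I_1\cup I_2$, where $I_j=[10j\omega,(10j+1)\omega]$.

These problems lie in $\mathcal F$. For fixed $t$ and $j$, each pair $(f_i'(x),f_i''(x))$ has density at most $10/\omega\le\Gamma$. Changing only $t$, or only $j$, gives $\delta$-adjacent random objectives. Use the list of candidates for $(x^*,f_1'(x^*))$.

If $a_2\in I_j$, then

$$-x^*\in\big[\,10j\omega/2.2,\ (10j+3)\omega/2\,\big].$$

These three intervals are disjoint. For almost every fixed $f_1$, when $a_2\in I_j$ the list almost surely contains a point $(x,f_1'(x))$ with $-x$ in the $j$-th interval. By the assumed privacy of node 2, when $a_2\in I_0$ it contains such points for all three intervals with probability at least $1-2\beta$.

Since $\cos$ is strictly concave on $(-1,1)$, three points of the graph of $f_1'$ over that interval determine $t$. Interpolating through all triples of candidates with distinct abscissae in $(-1,1)$ gives a set $\mathcal T(O)$ of at most $2^{3B}$ values. When $a_2\in I_0$, this set contains $t$ with probability at least $1-2\beta>\beta$.

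By Fubini's theorem, there is a fixed $f_2$ for which $\mathbb P_t(t\in\mathcal T(O))>\beta$ for uncountably many $t$. Here $\mathbb P_t$ averages over $a_1$, $H_1$ and the algorithm. On the other hand, $|\mathcal T(O)|\le2^{3B}$ implies that $\mathbb P_0(t\in\mathcal T(O))>0$ for only countably many $t$. For some $t$, the observations under $\mathbb P_t$ and $\mathbb P_0$ are therefore more than $\beta$ apart. This contradicts the assumed privacy of node 1. ∎
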